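# Correlation-Free Bayesian Learning beyond Random Walks: A Tight $\log^2 n$ Law for Likelihoods Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents on a strongly connected network who learn a finite state from finite-valued signals. The signals are i.i.d. over time. Each agent's likelihood is known, but the correlation across agents is not. In this setting, learning without recall by random walks has two properties: every belief is an exact posterior, and its distribution depends only on the marginal laws of the signals, whatever these are. We call a rule with both properties *correlation-free Bayesian*. The random walk uses one signal per period, and it can be $n$ times slower than a fusion center that knows the correlation and faces the least favorable one. We determine how much of this loss is necessary when agents may store and relay signals. If all likelihoods are at least $\alpha\in(0,1/2)$, the worst-case slowdown of the best such rule lies asymptotically between $(4/\pi^2)\log^2 n$ and $(\pi\alpha)^{-2}\log^2 n$. The two constants meet as $\alpha\to1/2$. When each agent observes her own bit of the state through the same binary symmetric channel, the optimal rate is at least the Chernoff information for every $n$ and converges to it, while the random-walk rate is $O(1/n)$.

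## I. Introduction & Background

In distributed detection and social learning, agents who cannot identify the state alone must combine their observations. Bayes' rule for the combined data requires the joint law of all signals, which is rarely available. This has motivated many non-Bayesian rules that use only individual likelihoods [2]–[5]. The standard log-linear rules reject a false state at a rate equal to a weighted average of the agents' relative entropies, and the min-rule of Mitra, Richards and Sundaram [6] raises the average to a maximum. In general, the beliefs produced by these rules are not posterior probabilities, and their distributions change with the correlation among the signals.

The rule of Rahimian, Shahrampour and Jadbabaie [1] is an exception. There an agent copies the belief of a random neighbor and applies Bayes' rule to her own signal. Her belief is then the posterior given the signals met by a random walk. The walk never meets two signals from the same period, so correlation across agents has no effect on it. The cost is speed. The rate of learning is

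$$\min_{\check\theta\ne\theta}\ \sum_{i=1}^n\varpi_i\,D\big(\ell_i(\cdot|\theta)\,\|\,\ell_i(\cdot|\check\theta)\big),\tag{1}$$

where $\varpi$ is the stationary distribution of the walk. If every agent is indispensable, this is of order $1/n$. Choosing the agent adaptively, as in Chernoff's sequential design [7], does not remove the loss.

Related work suggests that using one source at a time might be unavoidable. With two states, two actions and unknown correlation, de Oliveira, Ishii and Lin [8] show that following the best single source is maxmin optimal. Arieli et al. [9] obtain a similar conclusion for a randomly chosen source among symmetric ones. These results concern the payoff of a single decision. Statistics whose law is free of a nuisance parameter are classically called similar or pivotal, and Zhang, Ramdas and Wang [10] characterize their existence for polytopes of distributions. To our knowledge, no earlier rule has both properties of [1] and escapes the $1/n$ rate.

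In this paper we show that almost all of the loss can be avoided, and we identify the part that cannot.

- Suppose every false state differs from the truth by at least $\delta$ in total variation for some agent. For bounded alphabets, correlation-free Bayesian rules reach the rate $(1-o(1))\,\pi^2\delta^2/(2\log^2 n)$ on every strongly connected network (Theorem 1).
- For some binary signal structures, no such rule exceeds this rate by more than a factor $(1+o(1))(1-\delta)^{-2}$, even with unlimited memory and communication (Theorem 2). Hence, for likelihoods bounded away from zero, the worst-case price of the two properties has order $\log^2 n$ (Theorem 3).
- If each agent observes her own bit of the state through the same binary symmetric channel, the price stays bounded. As $n\to\infty$, its exact effect is to replace relative entropy by Chernoff information (Theorem 4).

Our rules use recall and relay raw signals. The rates are asymptotic in time, and we do not bound the block length or the computation.

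The idea is to mix walks with *signed* weights. A signed mixture is still insensitive to correlation, and the difficulty is to keep it a probability. For this we use a positivity theorem of Tan and To [11]. The construction resembles the simulation of analytic functions of a coin's bias [12], but its cost must be nearly independent of the dimension. The converse applies the maximum principle to the classical extremal function for conjugate harmonic functions [15]. For Theorem 4 we borrow a series expansion from Sherstov's noise-robust polynomials [13] and use the van der Waerden inequality in the form given by Gurvits [14].

Section II describes the model and reduces learning to testing. Section III constructs the rules, and Section IV proves the converse. Section V treats the case of one bit per agent and ends with an example. Section VI concludes.

## II. The Model

*Notation.* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, $\mathrm i$ for the imaginary unit, and $|m|$ for the sum of the entries of a multi-index $m$. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy.

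*The Environment.* The state is drawn from a finite set $\Theta$, $|\Theta|\ge2$, according to a positive prior $\nu$. We write $\theta$ for the true state, $\check\theta$ for a false one and $\hat\theta$ for an arbitrary one. Agent $i\in[n]$ has a finite signal space $\mathcal S_i$ and positive likelihoods $\ell_i(\cdot|\hat\theta)$. The likelihoods are commonly known, and any two states differ in the likelihood of some agent. The network is a strongly connected digraph. In each period, each agent contacts one in-neighbor, and every in-neighbor has a fixed positive probability of being chosen. These choices are independent over time and independent of the state and the signals.

*Signals.* Given $\hat\theta$, the signal vectors in $\mathcal S=\prod_i\mathcal S_i$ are i.i.d. over time. Their law is an unknown element of $\mathcal L(\hat\theta)$, the set of laws on $\mathcal S$ with marginals $\ell_i(\cdot|\hat\theta)$.

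*Beliefs.* A rule specifies a belief $\boldsymbol\mu_{i,t}$ on $\Theta$ for each agent and time. It may depend on the signals observed up to time $t$ and on randomness that is independent of the state and the signals.

**Definition 1 (Correlation-Free Bayesian Rule).** A rule is correlation-free Bayesian if the following hold for all $i$ and $t$.

- **(C1)** When the signal vectors are i.i.d. with an arbitrary law $L$ on $\mathcal S$, the law of $\boldsymbol\mu_{i,t}$ depends on $L$ only through its marginals.
- **(C2)** $\mathbb P\{\boldsymbol\theta=\hat\theta\mid\boldsymbol\mu_{i,t}\}=\boldsymbol\mu_{i,t}(\hat\theta)$ for every $\hat\theta$.

Condition (C2) gives rates their meaning, since otherwise any rate could be inflated by raising beliefs to a power. Condition (C1) says that a listener can compute the likelihood of a reported belief from marginals alone, including under hypotheses outside $\Theta$. The rule of [1] satisfies both. Given the path of the walk, its belief is the posterior for signals from distinct periods.

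*Rates.* A rule learns $\theta$ at rate $r$ if, under $\theta$ and for every agent,
$$\liminf_{t\to\infty}-\tfrac1t\log\big(1-\boldsymbol\mu_{i,t}(\theta)\big)\ge r\quad\text{almost surely.}$$
Let $R(\theta)$ be the supremum of these rates over correlation-free Bayesian rules. Define

$$F(\theta)=\min_{\check\theta\neq\theta}\ \min_{L\in\mathcal L(\theta),\,L'\in\mathcal L(\check\theta)}D(L\|L'),\qquad \delta(\theta)=\min_{\check\theta\ne\theta}\max_i\ \mathrm{TV}\big(\ell_i(\cdot|\theta),\ell_i(\cdot|\check\theta)\big).$$

Thus $F(\theta)$ is the rate of a fusion center that sees all signals and is told the joint laws, when these laws are least favorable. If all likelihoods are at least $\alpha$, then

$$2\,\delta(\theta)^2\le F(\theta)\le\frac{\delta(\theta)^2}{2\alpha^2}.\tag{2}$$

The first inequality follows from Pinsker's inequality and data processing. For the second we use a latent bit, as in [16]. Take the $\check\theta$ that attains $\delta(\theta)$, write $p_i,q_i$ for the likelihoods under $\theta,\check\theta$, and put $c=\max_{i,s}|p_i(s)-q_i(s)|/(p_i(s)+q_i(s))$. Given $\xi=\pm1$, draw the signals independently from $(p_i+q_i)/2+\xi(p_i-q_i)/(2c)$. The marginals are $p_i$ if $\mathbb E\xi=c$ and $q_i$ if $\mathbb E\xi=-c$. Hence $F\le c\log\frac{1+c}{1-c}\le\frac12\log^2\frac{1+c}{1-c}$, and $\frac{1+c}{1-c}\le1+\delta(\theta)/\alpha$.

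*Tests.* A *free test* of length $T$ is a function $\phi:\mathcal S^T\to[0,1]$ whose mean under i.i.d. signals depends only on their marginals. Write $\phi[\hat\theta]$ for its mean under $\hat\theta$. Call $r$ *testable at $\theta$* if, for all large $T$, there are free tests with $\phi_T[\theta]\to1$ and $\phi_T[\check\theta]\le e^{-rT}$ for all $\check\theta\ne\theta$. We claim:

- **(T1)** Every $r<R(\theta)$ is testable at $\theta$.
- **(T2)** If $r_{\hat\theta}>0$ is testable at $\hat\theta$ for every $\hat\theta$, then for each $\epsilon>0$ a single correlation-free Bayesian rule on the given network learns every $\hat\theta$ at rate $r_{\hat\theta}-\epsilon$.

For (T1), take a rule with rate above $r'>r$. Let $\phi$ be the conditional probability, given the signals, of the event $\mathcal A=\{1-\boldsymbol\mu_{1,t}(\theta)\le e^{-r't}\}$. This test is free by (C1), and $\phi[\theta]\to1$. By (C2), $\nu(\check\theta)\phi[\check\theta]=\mathbb E\{\boldsymbol\mu_{1,t}(\check\theta)\mathbf 1_{\mathcal A}\}\le e^{-r't}$.

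For (T2) we use Chernoff's procedure [7]. Fix a large $T$ and a test for each state. Mix each test with a fair coin, with weight $e^{-T^2}$, so that no outcome has probability zero. Divide time into blocks of length $T$. On each block, agent 1 runs the test of a currently most probable state and draws its binary outcome. She then updates her posterior $\boldsymbol\beta_b$ from this outcome alone. The outcome probabilities depend only on the marginals, so $\boldsymbol\beta_b$ satisfies (C1) and (C2).

Suppose $\check\theta$ is tested $\mathbf n_b$ times in the first $b$ blocks. Let $\lambda<1$ be the Bhattacharyya coefficient between the outcome laws of its test under $\theta$ and $\check\theta$. Under $\theta$, the process $\lambda^{-\mathbf n_b}\sqrt{\boldsymbol\beta_b(\check\theta)/\boldsymbol\beta_b(\theta)}$ is a nonnegative supermartingale, hence almost surely bounded. The ratio under the root is at least one whenever $\check\theta$ is selected, so $\check\theta$ is selected finitely often. Eventually only $\theta$ is tested. By the strong law, the log posterior odds against each false state then grow per block by the relative entropy of the outcome. This is at least $\phi[\theta](r_\theta T-\log2)-\log2$, which exceeds $(r_\theta-\epsilon)T$ for large $T$.

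To run this on the network, each agent copies from the neighbor she contacts all time-stamped signals and the most recent $\boldsymbol\beta_b$. Delays have geometric tails, so by the Borel–Cantelli lemma they are almost surely $O(\log t)$. They are also independent of the state and the signals. Each agent reports the most recent $\boldsymbol\beta_b$ that she holds, which preserves (C1), (C2) and the rate.

## III. Signed Walks and Positive Polynomials: Learning at Rate $1/\log^2 n$

Suppose each period yields a vector $y\in\mathcal Y=\{\pm1\}^N$, each coordinate of which is a function of one agent's signal. Its mean $v\in[-1,1]^N$ depends only on the marginals.

A real polynomial $Q(v)$ of degree at most $T$ has a *polarization* $\widehat Q(y_1,\dots,y_T)$. This is the unique symmetric function that is affine in each argument and equals $Q$ on the diagonal. It is a signed mixture of products that read at most one agent per period, and its mean is $Q(v)$. Call $Q$ *$T$-positive* if $\widehat Q\ge0$ on $\mathcal Y^T$. If both $Q$ and $1-Q$ are $T$-positive, then $\widehat Q$ is a free test.

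Introduce variables $z=(z_y)_{y\in\mathcal Y}$, and put $Z=\sum_yz_y$ and $V=\sum_yz_y\,y$. Then

$$Q^{[T]}(z):=Z^TQ(V/Z)=\sum_{y_1,\dots,y_T}\widehat Q(y_1,\dots,y_T)\,z_{y_1}\cdots z_{y_T}.\tag{3}$$

So $T$-positivity means that $Q^{[T]}$ has nonnegative coefficients. In particular, the product of a $T$-positive and a $T'$-positive polynomial is $(T+T')$-positive, and $T$-positivity implies $(T+1)$-positivity.

For fixed $Q$, with $\bar y$ the average of the $y_t$, we have uniformly on $\mathcal Y^T$

$$\widehat Q=Q(\bar y)-\frac1{2T(T-1)}\sum_{t}\nabla^2Q(\bar y)[y_t-\bar y,\,y_t-\bar y]+O(T^{-2}).\tag{4}$$

To see this, polarize the Taylor expansion of $Q$ at $\bar y$. Its $k$-th term becomes an average over $k$ distinct periods. The vectors $y_t-\bar y$ sum to zero, so inclusion–exclusion over coinciding periods makes this term $O(T^{-\lceil k/2\rceil})$ and gives the displayed terms for $k\le2$. By (4), a polynomial that is positive on the cube is $T$-positive for all large $T$, which is Pólya's theorem.

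We also use the following theorem of Tan and To [11, Theorem 1.1]. Let $P(z)$ be a nonconstant homogeneous real polynomial such that

- **(P1)** $P$ is positive at every coordinate vector;
- **(P2)** $\partial P/\partial z_y>0$ at every nonzero $z\ge0$ with $z_y=0$;
- **(P3)** $|P(z)|<P\big((|z_y|)_y\big)$ unless $z$ is a complex multiple of a nonnegative vector.

Then all sufficiently large powers of $P$ have positive coefficients.

**Claim.** *For every $\epsilon'>0$ there is $N_0$ with the following property. Let $N\ge N_0$, $0<\Delta\le2$ and $v^0\in[-1,1]^N$. For all large $T$ there is a polynomial $A_T$ such that $A_T$ and $1-A_T$ are $T$-positive, $A_T(v^0)\to1$, and*

$$A_T(v)\le\exp\Big(-(1-\epsilon')\frac{\pi^2\Delta^2}{8\log^2N}\,T\Big)\quad\text{for all } v\in[-1,1]^N \text{ with } \|v-v^0\|\ge\Delta .$$

We prove the claim in five steps. Fix a small $\epsilon>0$, and let $N$ be large in terms of $\epsilon$. The constants in $O(\epsilon)$ are absolute. The symbol $o(\cdot)$ refers to a parameter $M\to\infty$, with $\epsilon,N,\Delta,v^0$ fixed.

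*Step 1: A soft maximum.* Put

$$p=\frac1\Delta\log\frac{2N}{\epsilon^2},\qquad\eta=\frac{\pi}{2p},\qquad\Phi(v)=\Big(1+\frac\epsilon N\sum_{k=1}^N\cosh p(v_k-v^0_k)\Big)^{-1}.$$

For large $N$ we have $\eta\le\epsilon^2$. Moreover $\Phi(v^0)\ge1-\epsilon$, and $\Phi(v)\le\epsilon$ at real $v$ with $\|v-v^0\|\ge\Delta$.

On the strip $\|\operatorname{Im}\zeta\|\le\eta$, every hyperbolic cosine in the sum has nonnegative real part. So $\Phi$ is holomorphic there, and $|\Phi-\frac12|\le\frac12$. For real $v,a,b$ with $\|b\|\le\eta$, it follows that

$$\operatorname{Re}\Phi(v+a+\mathrm ib)\le\Phi(v)+p\|a\|+\|b\|^2/\eta^2.\tag{5}$$

Indeed, $\Phi$ is $p$-Lipschitz on real vectors. For the last term, consider the even part of $w\mapsto\Phi(v+a+w\eta b/\|b\|)-\Phi(v+a)$ on the unit disc. It is bounded by one and vanishes to second order at zero. By the Schwarz lemma it is at most $|w|^2$ in modulus. Now take $w=\mathrm i\|b\|/\eta$.

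*Step 2: A polynomial approximation.* Let $\varrho=\operatorname{arsinh}(\epsilon\eta)$, let $d$ be a large integer, and put $M=d\varrho/2$ and $Q_0=e^{M\Phi}$. Expand $Q_0$ in products of Chebyshev polynomials of the variables $\epsilon(v_k-v_k^0)$. Let $Q$ be the sum of the terms of total degree at most $d$.

For complex $\zeta$, write $\epsilon(\zeta_k-v^0_k)=\cos(\varphi_k+\mathrm i\psi_k)$ and set $\tau(\zeta)=\max_k|\psi_k|/\varrho$. The real and imaginary parts of the cosine give

$$\tau\le(1+O(\epsilon))\frac{\|\operatorname{Im}\zeta\|}{\eta}\ \text{ if }\|\operatorname{Re}\zeta\|\le2,\qquad\tau\le(1+O(\epsilon))\frac{\|\zeta-v^0\|}\eta\ \text{ always.}\tag{6}$$

The product of ellipses $\{\tau\le1\}$ lies in the strip, where $1\le|Q_0|\le e^M$. By Cauchy's estimate, the Chebyshev coefficient with multi-index $m$ is at most $2^Ne^{M-\varrho|m|}$ in modulus. The corresponding basis polynomial is at most $e^{\varrho\tau|m|}$ in modulus. Summing over $m$, we get uniformly in $\zeta$

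$$|Q-Q_0|\le e^{M(2\tau-1)+o(M)}\ \text{ if }\tau\le1-\epsilon,\qquad|Q|\le e^{M\max(1,\,2\tau-1)+o(M)}\ \text{ always.}\tag{7}$$

On the region $\|\operatorname{Re}\zeta\|\le2$, $\|\operatorname{Im}\zeta\|\le\eta/4$, we have $\tau\le1/3$. There

$$Q=e^{M\Phi+g},\qquad g=o(1),\tag{8}$$

with $g$ holomorphic and real on real vectors. The first two derivatives of $g$ are also $o(1)$ on $[-\frac32,\frac32]^N$. In particular, $Q>1/2$ on the cube.

*Step 3: Powers of $Q$ are positive.* Let $B=\lceil(1+K\epsilon)\,2M/\eta^2\rceil$, where $K$ is a sufficiently large absolute constant. Since $\eta\le\epsilon^2$, we have $d\le3\epsilon M/\eta^2$, so $B-d\ge M/\eta^2$. We check that $P=Q^{[B]}$ satisfies (P1)–(P3).

Condition (P1) holds because $Q>0$ on the cube. For (P2), take $z\ge0$ with $Z=1$ and $V=v$. Then
$$\partial P/\partial z_y=Q(v)\big(B+\nabla\log Q(v)\cdot(y-v)\big)\ge Q(v)\big(B-2Mp-o(1)\big)>0 .$$

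For (P3), scale and rotate $z$ so that $\sum_y|z_y|=1$ and $Z=1-u$ with $0<u\le1$. Put $v=\sum_y|z_y|\,y$. We must show that $|P(z)|<Q(v)$.

Suppose first that $u\le\epsilon$, and write $V/Z=v+a+\mathrm ib$. We have $V-Zv=\sum_y(z_y-|z_y|)(y-v)$ and $\sum_y(|z_y|-\operatorname{Re}z_y)=u$. The triangle inequality in the plane gives $\sum_y|\operatorname{Im}z_y|\le\sqrt{1-Z^2}$. Therefore

$$\|a\|\le\frac{2u}{1-u},\qquad\|b\|^2\le\frac{2u}{(1-u)^2}.$$

We assert that

$$\log\frac{|Q(v+a+\mathrm ib)|}{Q(v)}\le(1+O(\epsilon))\frac{2Mu}{\eta^2}.\tag{9}$$

The term $Mp\|a\|$ arising from (5) is $O(\epsilon)Mu/\eta^2$, so it is harmless. There are two ranges of $u$.

- If $u\le\eta^2/50$, then $\|b\|\le\eta/4$ and (8) applies. The argument for (5) bounds the contribution of $g$ by $o(1)(\|a\|+\|b\|^2)=o(1)\,u$. So (9) follows from (5).
- If $u>\eta^2/50$, an additive error $o(M)$ can be absorbed into (9). By (6), $\tau^2\le(1+O(\epsilon))2u/\eta^2$. When $\tau\le1-\epsilon$, bound $|Q_0|$ by (5), and bound $|Q-Q_0|$ by (7) and $2\tau-1\le\tau^2$. When $\tau>1-\epsilon$, use (7) and $\max(1,2\tau-1)\le\tau^2/(1-\epsilon)^2$. Since $Q_0(v)\ge1$ and $Q(v)=(1+o(1))Q_0(v)$, both cases give (9).

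Because $Z^B\le e^{-Bu}$, inequality (9) proves (P3) for $u\le\epsilon$.

Now let $u>\epsilon$. For fixed $V$, the expression $Z^dQ(V/Z)$ is a polynomial in $Z$, so its modulus is at most its maximum over $|Z|=1$. As $\|V\|\le1$, this maximum is at most $e^{7M/\eta}$ by (6) and (7). Hence
$$|P(z)|\le e^{7M/\eta-\epsilon M/\eta^2}<1/2<Q(v).$$

By the theorem of Tan and To, $Q^h$ is $Bh$-positive for all large $h$. Pólya's theorem handles the finitely many remaining $h$. Thus, for all large $H$,

$$Q^h\text{ is }BH\text{-positive for every }0\le h\le H.\tag{10}$$

*Step 4: The complement is positive at a larger length.* Both $Q_0$ and $Q$ are even in each variable $v_k-v_k^0$. So $\nabla g(v^0)=0$, and $|g(v)-g(v^0)|=o(1)\|v-v^0\|^2$ on the cube. On the other hand, $\Phi(v^0)-\Phi(v)\ge c\|v-v^0\|^2$ there, with $c>0$ independent of $M$. For large $M$, therefore, $v^0$ is the unique maximizer of $Q$ on the cube.

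For $\|e\|\le2$ we have $|\nabla^2\Phi(v^0)[e,e]|\le4\epsilon p^2$, and also $Mp^2\le\pi^2B/8$. Hence $|\nabla^2Q(v)[e,e]|\le7\epsilon B\,Q(v^0)$ for $v$ in a neighborhood of $v^0$.

Now fix $M$ large and apply (4) at a large length $W\ge B$. Treating separately the cases where $\bar y$ is inside and outside this neighborhood, we obtain $\widehat Q\le Q(v^0)(1+4\epsilon B/W)$. Define

$$q=\frac{Q}{Q(v^0)\,(1+4\epsilon B/W)}.$$

Then $1-q$ is $W$-positive, and $(1-q(v^0))/q(v^0)=4\epsilon B/W$.

*Step 5: A race.* Consider a coin with heads probability $q(v)$. By (10), heads cost $B$ periods each. Tails cost $W$ periods each, but they are rare at $v^0$. Let $J=\lceil5\epsilon BH/W\rceil$, and let $A(v)$ be the probability that $H$ heads occur before $J$ tails.

Both $A$ and $1-A$ are nonnegative combinations of the polynomials $q^h(1-q)^j$ with $h\le H$ and $j\le J$. So both are $T$-positive for

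$$T=BH+WJ\le(1+5\epsilon)BH+W.$$

At $v^0$, the expected number of tails before the $H$-th head is $4\epsilon BH/W$. By the law of large numbers, $A(v^0)\to1$ as $H\to\infty$. If $\|v-v^0\|\ge\Delta$, then
$$A(v)\le2^{H+J}q(v)^H\le\big(4q(v)\big)^H\le e^{-(1-3\epsilon)MH}.$$
The exponent per period is $(1-O(\epsilon))M/B=(1-O(\epsilon))\eta^2/2$. Finally, $\eta^2/2=\pi^2\Delta^2/(8\log^2(2N/\epsilon^2))$. The lengths $T$ obtained have bounded gaps, so adding unused periods covers all large $T$. This proves the claim.

To apply the claim, choose for each $\check\theta\neq\theta$ an agent and a subset of her signal space whose probabilities under $\theta$ and $\check\theta$ differ by at least $\delta(\theta)$. Let the coordinates of $y$ be the $\pm1$ indicators of these subsets. There are at most $\min\{|\Theta|,\sum_i2^{|\mathcal S_i|}\}$ distinct ones, and we repeat some if necessary to reach $N$. Take $\Delta=2\delta(\theta)$. Together with (T2), this establishes the following.

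**Theorem 1 (Achievable Rate).** *For every $\epsilon>0$ there is $N_0$, depending only on $\epsilon$, with the following property. Consider any model as in Section II, on any strongly connected network, and any integer $N\ge N_0$ with $N\ge\min\{|\Theta|,\sum_i2^{|\mathcal S_i|}\}$. There is a correlation-free Bayesian rule, which stores and relays signals, that learns every state $\theta$ at rate*

$$(1-\epsilon)\,\frac{\pi^2\,\delta(\theta)^2}{2\log^2N}.$$

For alphabets of bounded size we may take $\log N=\log n+O(1)$, however many states there are.

## IV. Analytic Discs: The Logarithmic Loss Is Necessary

Let all signals take values $\pm1$, and let $\phi$ be a free test of length $T$. Its mean is a polynomial $f(v)$ in the vector $v$ of signal means.

The identity $\sum\phi\,L^{\otimes T}=f(v)$ holds for all probability vectors $L$, so it extends to all complex $L$ of total mass one. Since $\phi\ge0$, we obtain two inequalities for real vectors $b$ and $v,v'\in(-1,1)^n$:

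$$|f(v+\mathrm ib)|\le(1+\sigma^2)^{T/2}f(v),\qquad\sigma=\frac{\|b\|}{1-\|v\|},\tag{11}$$

$$f(v)\le(1+\sigma')^{T}f(v'),\qquad\sigma'=\frac{\|v-v'\|}{1-\|v'\|}.\tag{12}$$

For (11), let $L^\pm$ be laws with means $v\pm b/\sigma$. The complex measure $L=\frac{1+\mathrm i\sigma}2L^++\frac{1-\mathrm i\sigma}2L^-$ has mass one and means $v+\mathrm ib$. It satisfies $|L|\le\sqrt{1+\sigma^2}\,(L^++L^-)/2$, and $(L^++L^-)/2$ has means $v$.

For (12), let $L$ and $L''$ have means $v$ and $v'+(v'-v)/\sigma'$. The law $(L+\sigma'L'')/(1+\sigma')$ has means $v'$ and is at least $L/(1+\sigma')$.

Thus a small imaginary displacement costs only its square. We exploit this with a map that has a small imaginary part and a large real part. For $n\ge5$ and $|w|\le1$, define

$$\Gamma_j(w)=-\frac{\log\big(1-(1-\frac1n)e^{-2\pi\mathrm ij/n}w\big)}{\log\big(n/(1+\pi)\big)},\qquad j\in[n].$$

This map is holomorphic, and $\Gamma(0)=0$. As $n\to\infty$, uniformly in $w$,

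$$\|\operatorname{Im}\Gamma\|\le\frac{\pi(1+o(1))}{2\log n},\qquad-o(1)\le\operatorname{Re}\Gamma_j\le1+o(1),\qquad\|\Gamma'\|=O(n).\tag{13}$$

Every point of the unit circle is within angle $\pi/n$ of an $n$-th root of unity. For that root, the argument of the logarithm has modulus at most $(1+\pi)/n$. Hence

$$\max_j\operatorname{Re}\Gamma_j(w)\ge1\qquad\text{for }|w|=1.\tag{14}$$

Fix $\delta\in(0,1)$ and let $n$ be large. Under the true state $\theta$, let the means be $v^0=(-\delta,\dots,-\delta)$. Let the false states have means

$$v^k=v^0+2\delta\operatorname{Re}\Gamma\big(e^{2\pi\mathrm ik/n^2}\big),\qquad k\in[n^2],$$

discarding any repetitions. One may picture sensors on a ring and a source near the ring, whose effect decays logarithmically with distance. By (13) and (14), all means are at most $\delta+o(1)$ in modulus, and $\delta\le\delta(\theta)\le\delta+o(1)$.

Apply the maximum principle to $w\mapsto f(v^0+2\delta\Gamma(w))$. On the unit circle, the real part of $v^0+2\delta\Gamma(w)$ is within $O(1/n)$ of some $v^k$. Using (11) and then (12), we get for every $T$

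$$f(v^0)\le\max_kf(v^k)\cdot\exp\Big(T\,\frac{(1+o(1))\,\pi^2\delta^2}{2(1-\delta)^2\log^2n}\Big),$$

where $o(1)$ depends only on $n$ and $\delta$. This bounds every testable rate. By (T1), we have proved the following.

**Theorem 2 (Converse).** *Fix $\delta\in(0,1)$. For all large $n$ there is a model with $n$ agents, binary signals, at most $n^2+1$ states and all likelihoods at least $(1-\delta)/2-o(1)$, in which some state $\theta$ satisfies $\delta(\theta)\ge\delta$ and*

$$R(\theta)\le(1+o(1))\,\frac{\pi^2\delta^2}{2(1-\delta)^2\log^2n}.$$

*The bound holds for all correlation-free Bayesian rules, including centralized rules with perfect recall.*

We now combine the two theorems. Let $\Pi_n(\alpha)$ be the supremum of $F(\theta)/R(\theta)$ over all models with $n$ agents and likelihoods at least $\alpha$, and over all their states.

Such models have alphabets of size at most $1/\alpha$. So Theorem 1 and the upper bound in (2) bound $\Pi_n(\alpha)$ from above. For any fixed $\delta<1-2\alpha$, Theorem 2 and the lower bound in (2) give $\Pi_n(\alpha)\ge(4(1-\delta)^2/\pi^2-o(1))\log^2n$. Letting $\delta\to0$ yields our main result.

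**Theorem 3 (The Price of Correlation-Free Bayesian Learning).** *For every $\alpha\in(0,1/2)$,*

$$\frac4{\pi^2}\ \le\ \liminf_{n\to\infty}\frac{\Pi_n(\alpha)}{\log^2n}\ \le\ \limsup_{n\to\infty}\frac{\Pi_n(\alpha)}{\log^2n}\ \le\ \frac1{\pi^2\alpha^2}.$$

## V. One Bit per Agent: From Relative Entropy to Chernoff Information

Let $\Theta=\{\pm1\}^n$, and let agent $i$ observe a $\pm1$ signal with mean $\gamma\theta_i$, where $0<\gamma<1$. Every agent is then indispensable. Put

$$D_\gamma=\gamma\log\frac{1+\gamma}{1-\gamma},\qquad C_\gamma=-\tfrac12\log(1-\gamma^2).$$

These are the relative entropy and the Chernoff information of one signal. Here $F(\theta)=D_\gamma$, while the random-walk rate (1) is at most $D_\gamma/n$. By symmetry, we take $\theta=(1,\dots,1)$ and use the notation of Section III with $N=n$.

*A signed test.* For complex $x$ with $|1-x^2|<1$, the binomial series gives
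$$\operatorname{sgn}\operatorname{Re}x=x\sum_{j\ge0}c_j(1-x^2)^j,\qquad c_j=4^{-j}\binom{2j}j\le1 .$$
Set $h_0(x)=(1+x)/2$ and $h_j(x)=c_jx(1-x^2)^j/2$ for $j\ge1$. Then $\sum_jh_j(x)$ is the indicator of $\operatorname{Re}x>0$. As in [13], we truncate a product of these series by total degree. For a large integer $k$, let $T=2k+n$ and define

$$S(v)=\sum_{|m|<k}\prod_ih_{m_i}(v_i),\qquad E(v)=\sum_{k-n\le|m|\le k}\prod_i(1-v_i^2)^{m_i}.$$

Below, the constants in $k^{O(1)}$ depend only on $n$.

Write $z_i^\pm=\sum_{y:\,y_i=\pm1}z_y$, so that $Z^2-V_i^2=4z_i^+z_i^-$. For a positive probability vector $x$ on $\mathcal Y$, put $U(x)=\max_i4x_i^+x_i^-$. Let $\chi(x)$ be the indicator that $x_i^+>x_i^-$ for all $i$. We claim that

$$\big|S^{[T]}(z)-\chi(x)Z^T\big|\le k^{O(1)}U(x)^k\qquad\text{whenever }|z_y|=x_y\text{ for all }y.\tag{15}$$

For every $m$, the term $Z^T\prod_ih_{m_i}(V_i/Z)$ has modulus at most $|Z|^{2k-2|m|}U^{|m|}$. There are two cases.

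- If $|Z|^2\le(1+1/k)U$, then $|Z|^T$ and each term with $|m|<k$ are at most $eU^k$. This gives (15).
- Otherwise the full series converges, and its terms with $|m|\ge k$ sum to at most $k^{O(1)}U^k$ in modulus. The full sum is $Z^T$ times the indicator that $\operatorname{Re}(V_i/Z)>0$ for all $i$. The sign of $\operatorname{Re}(V_i/Z)$ is that of $|z_i^+|-|z_i^-|$. If it differed from the sign of $x_i^+-x_i^-$, we would have $|Z|\le2\min(x_i^+,x_i^-)$ and hence $|Z|^2\le U$. So the indicator equals $\chi(x)$, and (15) follows.

*Restoring positivity.* Let $\kappa=(\kappa_y)$ be the vector of counts of a sequence in $\mathcal Y^T$. By (3), (15) and Cauchy's estimate,

$$\binom T\kappa\big|\widehat S(\kappa)-\chi(x)\big|\le k^{O(1)}\,U(x)^k\,x^{-\kappa}\qquad\text{for every }x.\tag{16}$$

So the coefficient of $z^\kappa$ in $S^{[T]}$ is at least $-k^{O(1)}I_\kappa$, where $I_\kappa=\inf_xU(x)^kx^{-\kappa}$.

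Put $P_m(z)=Z^{T-2|m|}\prod_i(4z_i^+z_i^-)^{m_i}$. Then
$$I_\kappa=\inf_{z>0}\ \max_m\ P_m(z)z^{-\kappa},$$
where $m$ ranges over *real* nonnegative vectors with $|m|=k$. The logarithm of this expression is affine in $m$ and convex in $\log z$. By the minimax theorem, the infimum and the maximum can be exchanged. Rounding $m$ down only increases $P_m$, because $4z_i^+z_i^-\le Z^2$. Hence $I_\kappa\le\inf_{z>0}P_m(z)z^{-\kappa}$ for some integer vector $m$ with $k-n\le|m|\le k$.

This $P_m$ is a product of $T$ linear forms with nonnegative coefficients. The van der Waerden inequality [14] states that, for such a product in $T$ variables $w_1,\dots,w_T$, the coefficient of $w_1\cdots w_T$ is at least $T!/T^T$ times the infimum over $w>0$ of the product divided by $w_1\cdots w_T$. Replace each $z_y$ by the average of $\kappa_y$ new variables, or by zero if $\kappa_y=0$, and use the arithmetic–geometric mean inequality. The coefficient of $z^\kappa$ in $P_m$ is then at least

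$$\binom T\kappa\prod_y(\kappa_y/T)^{\kappa_y}\;I_\kappa\ \ge\ (T+1)^{-2^n}I_\kappa.\tag{17}$$

The last inequality is the standard lower bound on the probability of a type class. Since $E^{[T]}$ is the sum of the $P_m$ with $k-n\le|m|\le k$, the polynomial $G=S+k^{K}E$ is $T$-positive for a suitable $K=K(n)$.

*Normalization.* Taking $z=x$ in (15) shows that $G(\gamma\theta)\to1$ and that $G(\gamma\check\theta)\le k^{O(1)}(1-\gamma^2)^k$ for every false state.

Next let $x\to\kappa/T$ in (16) and in the corresponding Cauchy estimate for $E$, and use the type bound in (17). We find that $\widehat G\le k^{O(1)}$ on all sequences. We also find that $\widehat G\le1+o(1)$ uniformly on sequences in which every agent's average is at least $\gamma/8$.

Give each agent $\lceil\sqrt k\rceil$ further periods of her own. Let $\psi$ be the indicator that every agent's average over her own periods is at least $\gamma/2$. Average $\widehat G\psi$ over all permutations of the $T+n\lceil\sqrt k\rceil$ periods. The result is nonnegative, and its mean $G(v)\,\mathbb E\psi$ depends only on the marginals.

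If every agent's overall average is at least $\gamma/4$, then her average over any $T$ of the periods is at least $\gamma/8$, so the result is at most $1+o(1)$. Otherwise, Hoeffding's inequality for sampling without replacement [17] shows that $\psi=1$ for at most a fraction $e^{-\gamma^2\sqrt k/32}$ of the permutations, so the result is $o(1)$.

Dividing by $1+o(1)$ gives a free test of length $2k+o(k)$. Hence every $r<C_\gamma$ is testable, and $R(\theta)\ge C_\gamma$ by (T2).

*The matching upper bound.* Let $f$ be the mean of a free test of length $T$. Apply the maximum principle to $w\mapsto f(\gamma\theta-\gamma\Gamma(w))$. By (13) and (14), each boundary point of this disc is within $o(1)$, as $n\to\infty$, of some $v\in[0,\gamma]^n$ that has $v_j=0$ for some $j$. By (11) and (12), there is such a $v$ with

$$f(\gamma\theta)\le e^{\epsilon_nT}f(v),$$

where $\epsilon_n\to0$ depends only on $n$ and $\gamma$.

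Generate signals from a latent bit $\xi$ as follows. Agent $j$ receives $-\xi$. Each other agent $i$ receives $\xi$ with probability $1-v_i/\gamma$, and otherwise receives an independent bit with mean $\gamma$. If $\mathbb E\xi=0$, the means are $v$. If $\mathbb E\xi=\gamma$, they are $\gamma\check\theta$, where $\check\theta$ differs from $\theta$ only in coordinate $j$.

The relative entropy from the first law of $\xi$ to the second is exactly $C_\gamma$. A change of measure and Hoeffding's inequality give, for every $\epsilon>0$,

$$f(v)\le e^{(C_\gamma+\epsilon)T}f(\gamma\check\theta)+e^{-c\epsilon^2T},$$

with $c=c(\gamma)>0$. Once $\epsilon_n<\min(\epsilon,c\epsilon^2)$, no rate above $C_\gamma+2\epsilon$ is testable. By (T1), we have established the following.

**Theorem 4 (Exact Limiting Rate).** *Let $\Theta=\{\pm1\}^n$, and let agent $i$ observe a $\pm1$ signal with mean $\gamma\theta_i$, for a fixed $\gamma\in(0,1)$. On every strongly connected network and for every state,*

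$$R(\theta)\ge C_\gamma\quad\text{for all }n,\qquad\lim_{n\to\infty}R(\theta)=C_\gamma .$$

**Example 1.** *Signals That Are Correct Three Times out of Four.*

Take $\gamma=1/2$, so that $D_\gamma\approx0.549$ and $C_\gamma\approx0.144$. The best random walk learns at rate at most $0.069$ with eight agents, and at most $0.00055$ with a thousand. Adaptive steering of the walk cannot improve these bounds. By the chain rule, the relative entropies from the truth to its $n$ single-bit changes sum to at most $D_\gamma$ per period.

Theorem 4 gives correlation-free Bayesian rules with any rate below $C_\gamma$ in both networks. Comparing power series shows that $D_\gamma<4C_\gamma$ for every $\gamma$. So the improvement over the random walk is strict whenever $n\ge4$.

## VI. Concluding Remarks

We asked how fast a network can learn if its beliefs must be exact posteriors whose distributions do not depend on the correlation among signals. A random walk achieves this by using one signal per period, and it may lose a factor $n$. With recall and relayed signals, and with likelihoods bounded away from zero, the unavoidable worst-case loss has order $\log^2n$. The constant tends to $4/\pi^2$ as the signals become weak and balanced. When each agent observes her own bit through a common binary symmetric channel, the loss is bounded and the limiting rate is the Chernoff information.

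The converses use (C1) for all marginal laws, and we make no such claim for rules that satisfy only (C2). The exact constant in Theorem 3 for a fixed $\alpha$ remains open. So does the question of whether the same rates can be reached with short blocks and efficient computation.

## References

[1] M. A. Rahimian, S. Shahrampour, and A. Jadbabaie, "Learning without recall by random walks on directed graphs," in *Proc. IEEE Conf. Decision and Control*, 2015.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, 2012.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, 2018.

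[6] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[8] H. de Oliveira, Y. Ishii, and X. Lin, "Robust aggregation of correlated information," arXiv:2106.00088.

[9] I. Arieli, Y. Babichenko, I. Talgam-Cohen, and K. Zabarnyi, "A random dictator is all you need," *Amer. Econ. J.: Microeconomics*, 2025.

[10] Z. Zhang, A. Ramdas, and R. Wang, "On the existence of powerful p-values and e-values for composite hypotheses," *Ann. Statist.*, vol. 52, 2024; arXiv:2305.16539.

[11] C. Tan and W.-K. To, "Characterization of polynomials whose large powers have all positive coefficients," *Proc. Amer. Math. Soc.*, vol. 146, 2018; arXiv:1701.02040.

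[12] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[13] A. A. Sherstov, "Making polynomials robust to noise," *Theory of Computing*, vol. 9, 2013.

[14] L. Gurvits, "Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electron. J. Combin.*, vol. 15, 2008.

[15] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[16] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
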